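Claude

*Autonomous unpublished manuscript*

*Article*

# The Optimal Convergence Factor of Multi-Step Methods in Hilbert Spaces under a Center Condition

**Abstract:** Local convergence theorems for multi-step methods commonly bound the distance of $F'(x_*)^{-1}F'(x)$ from the identity. We ask how fast $F(x)=0$ can be solved if all that is known is that this distance is everywhere at most a given $k<1$. The usual estimate for Newton's method needs $k<1/3$. In an infinite-dimensional real Hilbert space, we determine the best worst-case factor per evaluation point, over all deterministic methods that evaluate $F$ and its derivatives. It is the elliptic modulus $\rho$ with nome $(1-\sqrt{1-k^2})/(1+\sqrt{1-k^2})$. An explicit method attains it with one frozen derivative and fixed combinations of the old residuals. As $k\to1$, we have $1-\rho\sim8\exp(-\pi^2/(2\sqrt{1-k^2}))$. For every $k<1$, we also construct a method of the same form that converges globally in every Banach space. The optimal factor in general Banach spaces is left open.

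## 1. Introduction

Consider the equation

$$F(x)=0,\tag{1}$$

where $F$ maps an open convex subset $\Omega$ of a real Banach space $X$ into $X$. Argyros, Argyros, Regmi and George [1] study three-step methods for (1) in which each substep may use all the residuals already computed in the iteration. With $s$ substeps, one frozen operator $A=F'(x_0)$ and real constants $a_{jl}$, such an iteration is

$$y_0=x_0,\qquad y_j=x_0-\sum_{l<j}a_{jl}A^{-1}F(y_l)\quad(1\le j\le s),\qquad x_1=y_s.\tag{2}$$

The Sharma–Guha method [2], which is singled out in [1], has the rows $(1)$, $(1,5)$ and $(1,\frac95,\frac15)$. Its local analysis in [1] starts from the center condition

$$\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le w_0(\|x-x_*\|),\tag{3}$$

where $x_*$ solves (1) and $w_0$ is nondecreasing. We are interested in the case $w_0\le k<1$.

**Example 1.** *Let $X=\mathbb R^d$ with the Euclidean norm, let $M$ be invertible and let $Q$ be orthogonal. Put $F(x)=M(x+kQg(x))$, where $g(x)_j=1-\cos x_j$. Then $x_*=0$, and (3) holds on $X$ with $w_0(t)=k\min\{t,1\}$.*

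If $w_0\le k$ on $X$, then $x\mapsto x-F'(x_*)^{-1}F(x)$ is a contraction with factor $k$. A method cannot use this map, since it does not know $F'(x_*)$. Substituting a computed derivative gives the bound $2k/(1-k)$, which is below one only for $k<1/3$. In Hilbert space, damping extends the range to $k<1/\sqrt2$, and Proposition 1 shows that step lengths alone cannot pass this threshold. We therefore ask:

*Can the old residuals in (2) recover the whole range $k<1$, and what is the best rate that any method can guarantee?*

To compare (2) with arbitrary methods, we use the following notion. An **$s$-point method** starts from $y_0=x_0$. It chooses each $y_j$, $1\le j\le s$, by an arbitrary deterministic rule from the values of $F$ and of all its existing derivatives at $y_0,\dots,y_{j-1}$. Its output is $y_s$, and its rules may depend on $k$. This covers repeated iterations, memory, line searches and fresh derivatives. Divided differences are covered when they are computed from function values, each of which is counted.

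Let $\mathcal F_k(X)$ be the class of $C^1$ maps $F:X\to X$ that have a zero $x_*$ with invertible derivative and satisfy (3) with $w_0\equiv k$. The zero is unique, by the contraction above. Define

$$\mathcal E_s=\inf_{s\text{-point methods}}\ \sup_{F\in\mathcal F_k(X),\ x_0\ne x_*}\frac{\|y_s-x_*\|}{\|x_0-x_*\|}.$$

For $0<k<1$, put

$$q=\frac{1-\sqrt{1-k^2}}{1+\sqrt{1-k^2}},\qquad \rho=\rho(k)=4\sqrt q\left(\frac{\sum_{n\ge0}q^{n(n+1)}}{1+2\sum_{n\ge1}q^{n^2}}\right)^2,\qquad C=\frac{\rho\sqrt{1-k^2}}{k\sqrt{1-\rho^2}}.\tag{4}$$

Our main result is that, in a real Hilbert space of dimension at least $2(s+1)^2$,

$$\boxed{\ \rho^s\le\mathcal E_s\le C\rho^s.\ }\tag{5}$$

The upper bound holds in every dimension and comes from a method of the form (2). Hence, in infinite dimension, neither further derivatives nor adaptive coefficients improve the worst-case factor.

Much earlier work on optimal methods for (1) concerns the radius of convergence [3] or the order, including the recent papers [4,5]. The threshold $1/3$ is familiar from Newton's method for absolute value equations [6]. Global linear rates under a stability condition on the Hessian are known for minimization [7]. Optimal bounds for contractions are given in [8,9], where the contraction itself can be evaluated.

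The closest work is on semi-iterative methods. Optimal methods for *linear* systems are obtained by conformal mapping in [10,11]. They are applied to nonlinear systems in [12], with local results governed by the spectrum at the solution. We use the conformal construction, but we need a bound that is global and uniform over a nonlinear class.

That bound comes from the small-gain argument [13], which has also been used for optimization algorithms [14,15]. The quantity $|T|+|1-T|$ below is familiar from robust performance in control [16]. The lower bound uses Nemirovsky's device of fixing an isometry while the method runs [17]. To our knowledge, (5) is new, as is the global convergence of methods (2) on $\mathcal F_k(X)$ for every $k<1$.

Section 2 contains the scalar lemmas. The two halves of (5) are proved in Sections 3 and 4. Banach spaces are treated in Section 5 and special cases in Section 6.

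## 2. The Convergence Factor

Define $\sigma>0$ by $\cosh\sigma=1/k$, so that $q=e^{-2\sigma}$. Formula (4) says that $\rho\in(0,1)$ is the elliptic modulus with nome $q$. Its quarter periods $K,K'$ therefore satisfy $\pi K'/K=2\sigma$. Note that $\rho$ is continuous in $k$.

Write $\operatorname{sn}v=\operatorname{sn}(v,\rho)$. We use these standard facts [18]:

- The function $\operatorname{sn}^2$ is an even elliptic function of order two. It has periods $2K$ and $2\mathrm iK'$, and its poles are congruent to $\mathrm iK'$.
- The function $\operatorname{sn}$ is real on $\mathbb R$, with $\operatorname{sn}0=0$ and $\operatorname{sn}K=1$.
- One has $\operatorname{sn}(v+\mathrm iK')=1/(\rho\operatorname{sn}v)$.

Introduce the disc and the ellipse

$$\Delta=\{z\in\mathbb C:|z|<1/\rho\},\qquad E=\{t\in\mathbb C:|t|+|1-t|<1/k\}.$$

The first lemma is a form of Schwarz's classical mapping of an ellipse [19].

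**Lemma 1.** *The formula*

$$T(\operatorname{sn}^2v)=\sin^2\frac{\pi v}{2K},\qquad|\operatorname{Im}v|<K'/2,\tag{6}$$

*defines a conformal map of $\Delta$ onto $E$. It has real Taylor coefficients, and $T(0)=0$, $T(1)=1$. Moreover, $\rho\ge k$, $C\ge1$, and*

$$1-\rho\sim8\exp\left(-\frac{\pi^2}{2\sqrt{1-k^2}}\right)\quad\text{as }k\to1.\tag{7}$$

**Proof.** The listed facts give $|\operatorname{sn}^2v|=1/\rho$ on the lines $\operatorname{Im}v=\pm K'/2$. By periodicity and the maximum principle, $|\operatorname{sn}^2v|<1/\rho$ in the strip between them. The reverse inequality then holds in the strip shifted by $\mathrm iK'$. Since $\operatorname{sn}^2$ takes every value, it maps the first strip onto $\Delta$.

The identity $|\sin\theta|^2+|\cos\theta|^2=\cosh(2\operatorname{Im}\theta)$ shows that $\sin^2(\pi v/2K)$ maps the same strip onto $E$. Each of the two maps identifies $v$ and $v'$ exactly when $v'\in\pm v+2K\mathbb Z$. Hence (6) defines a continuous bijection. It is holomorphic away from the branch values $0$ and $1$, and so on all of $\Delta$. Both maps commute with conjugation, so the coefficients are real. The choices $v=0$ and $v=K$ give $T(0)$ and $T(1)$.

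Since $|T|<1/k$, Schwarz's lemma gives $1=T(1)\le\rho/k$. This implies $C\ge1$.

Finally, the complementary modulus $\sqrt{1-\rho^2}$ has nome $q'=e^{-\pi K/K'}=e^{-\pi^2/(2\sigma)}$. The series in (4) gives $1-\rho^2\sim16q'$ as $k\to1$. Since $\sigma=\operatorname{artanh}\sqrt{1-k^2}$, we have $1/\sigma=1/\sqrt{1-k^2}+o(1)$, and (7) follows. □

**Lemma 2.** *For each $s\ge1$, there are points $t_0,\dots,t_s\in\partial E$ and weights $\omega_l\ge0$ with sum one such that*

$$\sum_{l=0}^s\omega_l\,|p(1-1/t_l)|^2\ge\rho^{2s}\tag{8}$$

*for every real polynomial $p$ of degree at most $s$ with $p(0)=1$.*

**Proof.** The function $z^sp(1-1/T(z))$ is holomorphic in $\Delta$ and equals one at $z=1$. As $z$ approaches $\partial\Delta$, the point $T(z)$ approaches $\partial E$. The maximum principle gives

$$\Phi(p):=\max_{t\in\partial E}|p(1-1/t)|^2\ge\rho^{2s}.$$

The admissible polynomials form an affine space of dimension $s$. On it, $\Phi$ is continuous and coercive, so it has a minimizer $p_*$.

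Consider the gradients at $p_*$ of the functions $p\mapsto|p(1-1/t)|^2$, for those $t$ at which $\Phi(p_*)$ is attained. They form a compact set. Its convex hull contains zero, since otherwise a separating direction would decrease $\Phi$. By Carathéodory's theorem, zero is a convex combination of $s+1$ of these gradients.

Use the corresponding points and weights. The left side of (8) is then a convex function of $p$ with a critical point at $p_*$. Its minimum is therefore $\Phi(p_*)\ge\rho^{2s}$. □

## 3. Convergence Analysis in Hilbert Spaces

Define real numbers $c_0,c_1,\dots$, depending only on $k$, by

$$\sum_{j\ge0}c_jz^{j+1}=(1-z)\frac{T(z)}{1-T(z)}.\tag{9}$$

The method is

$$y_0=x_0,\qquad y_{j+1}=y_j-A^{-1}\sum_{l=0}^jc_{j-l}F(y_l).\tag{10}$$

It has the form (2). Each substep needs one new residual and one solve with $A$.

Let $U[x,r]$ denote the closed ball with center $x$ and radius $r$. We use the following conditions.

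**(C1)** $F$ is $C^1$ on $\Omega$, it has a zero $x_*\in\Omega$, and $M=F'(x_*)$ is invertible.

**(C2)** $\|M^{-1}F'(x)-I\|\le k$ for all $x\in\Omega$, where $0<k<1$.

**(C3)** The operator $D=M^{-1}A-I$ satisfies $\|D\|\le k$.

**(C4)** $U[x_*,C\|x_0-x_*\|]\subset\Omega$.

Condition (C3) makes $A$ invertible. It follows from (C2) when $A=F'(x_0)$.

**Theorem 1.** *Let $X$ be a real Hilbert space, and suppose that (C1)–(C4) hold. Then method (10) is well defined, and*

$$\|y_s-x_*\|\le C\rho^s\|x_0-x_*\|,\qquad s=0,1,2,\dots\tag{11}$$

**Proof.** The case $s=0$ holds because $C\ge1$. Let $s\ge1$, and suppose that (11) holds for all smaller indices. By (C4), the points $y_0,\dots,y_{s-1}$ lie in $\Omega$, so $y_s$ is defined.

Put $e_j=y_j-x_*$ for $0\le j\le s$. For $0\le j<s$, put

$$u_j=A^{-1}F(y_j),\qquad v_j=e_j-M^{-1}F(y_j).$$

The definition of $D$, and integration of (C2) along a segment, give

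$$(I+D)u_j=e_j-v_j,\qquad\|v_j\|\le k\|e_j\|.\tag{12}$$

*Step 1: an identity for the errors.* Let $e,u,v$ be the generating polynomials of these sequences in the variable $z$, and put $\bar e=e_0/(1-z)$. By (9) and (10),

$$(1-T)(e-\bar e)\equiv-Tu\pmod{z^{s+1}}.$$

Apply $I+D$, and use (12) and $T(0)=0$. After adding $T(e-\bar e)$ to both sides, we obtain

$$\big(I+(1-T)D\big)(e-\bar e)\equiv T(v-\bar e)\pmod{z^{s+1}}.\tag{13}$$

For $z\in\Delta$, Lemma 1 gives $k|T(z)|<1-k|1-T(z)|$. Hence, on the complexification of $X$, the operator function

$$H(z)=T(z)\big(I+(1-T(z))D\big)^{-1}=\sum_{l\ge1}H_lz^l$$

is holomorphic in $\Delta$. It satisfies

$$\|H(z)\|\le\frac{|T(z)|}{1-k|1-T(z)|}\le\frac1k,\qquad\sum_{l\ge1}H_l=H(1)=I.\tag{14}$$

By (13), we have $e_j=e_0+\sum_{l=1}^jH_l(v_{j-l}-e_0)$ for $0\le j\le s$. Extend the sequences by setting $e_j=v_j=e_0$ for $j<0$. The second part of (14) then gives

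$$e_j=\sum_{l\ge1}H_lv_{j-l}\qquad\text{for every integer }j\le s.\tag{15}$$

*Step 2: the estimate.* By Plancherel's theorem and (14), convolution with $(\rho^{-l}H_l)_{l\ge1}$ has norm at most $1/k$ on $\ell^2(\mathbb Z;X)$. Apply it to the square-summable sequence that equals $\rho^{-j}v_j$ for $j<s$ and zero for $j\ge s$. By (15),

$$\sum_{j\le s}\rho^{-2j}\|e_j\|^2\le\frac1{k^2}\sum_{j<s}\rho^{-2j}\|v_j\|^2.$$

For $0\le j<s$, each term on the right is at most the corresponding term on the left, by (12). Cancelling these terms leaves

$$\rho^{-2s}\|e_s\|^2\le\left(\frac1{k^2}-1\right)\sum_{j<0}\rho^{-2j}\|e_0\|^2=C^2\|e_0\|^2.$$

This completes the induction. □

**Remark 1.** *The proof uses $F$ only through the inequality $\|x-x_*-M^{-1}F(x)\|\le k\|x-x_*\|$. It therefore applies to nondifferentiable maps that satisfy this inequality with some invertible $M$. The operator $A$ may be any divided difference that satisfies (C3).*

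## 4. Optimality of the Method

We first show that derivatives at finitely many points can be made to reveal nothing.

**Lemma 3.** *Let $X$ be a real Hilbert space and $0<k_1<k<1$. Let $B,D,N$ be bounded operators with*

$$\|D\|\le k_1,\qquad\|N\|\le k_1,\qquad(I+D)B=I+N.\tag{16}$$

*Let $Y\subset X$ be finite and $x_*\notin Y$. Then there is a $C^\infty$ map $F\in\mathcal F_k(X)$, with zero $x_*$ and bounded second derivative, such that*

$$F(x)=B(y-x_*)+(x-y)\quad\text{in a neighborhood of each }y\in Y.$$

**Proof.** Put $M=(I+D)^{-1}$. Set $A_y=I$ for $y\in Y$, and $A_{x_*}=M$. Choose $r_0>0$ so that the balls $U[y,r_0]$, $y\in Y\cup\{x_*\}$, are disjoint.

Take a smooth function $\psi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $\chi(r)=\psi(\eta\log(r_0/r))$ and $\chi(0)=1$. Choose $\eta>0$ so small that $|r\chi'(r)|\le(k-k_1)/2$ for all $r$. Define

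$$F(x)=B(x-x_*)+\sum_{y\in Y\cup\{x_*\}}\chi(\|x-y\|)(A_y-B)(x-y).$$

This map is smooth and has a bounded second derivative. It has the required form near $Y$, and it equals $M(x-x_*)$ near $x_*$.

Outside the balls, $M^{-1}F'(x)-I=N$. For the ball about $y$, write $M^{-1}(A_y-B)=D_y-N$, where $D_y=D$ for $y\in Y$ and $D_{x_*}=0$. With $r=\|x-y\|$, we get

$$\|M^{-1}F'(x)-I\|\le\|(1-\chi(r))N+\chi(r)D_y\|+|r\chi'(r)|\,\|D_y-N\|\le k.\qquad\square$$

**Theorem 2.** *Let $s\ge1$ and $0<k_1<k<1$. Let $X$ be a real Hilbert space of dimension at least $2(s+1)^2$. For every $s$-point method and every $x_0$, there is a $C^\infty$ map $F\in\mathcal F_k(X)$ such that*

$$\|x_0-x_*\|=1,\qquad\|y_s-x_*\|\ge\rho(k_1)^s.$$

**Proof.** Translate so that $x_0=0$.

*Step 1: a linear model.* Take the points $t_l$ and weights $\omega_l$ of Lemma 2 for the parameter $k_1$. These points differ from $0$ and $1$, so we may put

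$$\lambda_l=1-\frac1{t_l},\qquad d_l=-k_1\frac{|1-t_l|}{1-t_l},\qquad\nu_l=-k_1\frac{|t_l|}{t_l}.$$

Then $|d_l|=|\nu_l|=k_1$, and

$$t_l(1+\nu_l)+(1-t_l)(1+d_l)=1-k_1\big(|t_l|+|1-t_l|\big)=0.$$

Thus $(1+d_l)\lambda_l=1+\nu_l$.

Let $Z=Z_0\oplus\dots\oplus Z_s$ be the orthogonal sum of $s+1$ copies of $\mathbb C^{s+1}$. Regard it as a real Hilbert space of dimension $2(s+1)^2$. Let $\hat B,\hat D,\hat N$ act on each copy as the diagonal matrices with entries $\lambda_l,d_l,\nu_l$, respectively. They satisfy (16).

Put $g=(\sqrt{\omega_l})_l\in Z_0$, a unit vector. Let $V_j$ be the real span of $\hat Bg,\dots,\hat B^jg$, with $V_0=\{0\}$. Inequality (8) says that

$$\operatorname{dist}(g,V_s)\ge\rho(k_1)^s.\tag{17}$$

*Step 2: answering the method.* Put

$$W_j=V_j\oplus Z_1\oplus\dots\oplus Z_j,\qquad W_j^+=V_{j+1}\oplus Z_1\oplus\dots\oplus Z_j.$$

We construct a linear isometry $J$ into $X$ in stages. At stage $j$, it is defined on $W_j$, and $y_j\in JW_j$. Stage zero is trivial.

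Given stage $j<s$, extend $J$ isometrically to $W_j^+$. The vector $\hat B(J^{-1}y_j-g)$ lies in $W_j^+$. At the point $y_j$, report the function value

$$J\hat B(J^{-1}y_j-g),\tag{18}$$

the first derivative $I$, and zero for all higher derivatives. The method now chooses $y_{j+1}$.

Extend $J$ isometrically to $W_{j+1}=W_j^+\oplus Z_{j+1}$, so that $JZ_{j+1}$ contains the component of $y_{j+1}$ orthogonal to $JW_j^+$. This gives stage $j+1$. All these extensions exist because $\dim X\ge\dim Z$.

*Step 3: an equation that gives these answers.* After stage $s$, extend $J$ to $Z$ and put $x_*=Jg$. Define $B,D,N$ on $JZ$ by transporting $\hat B,\hat D,\hat N$. On the orthogonal complement of $JZ$, let them be $I,0,0$. Then (16) holds, and (18) equals $B(y_j-x_*)$.

The $Z_0$ component of $J^{-1}y_j$ lies in $V_s$. Hence (17) gives

$$\|y_j-x_*\|\ge\rho(k_1)^s>0,\qquad0\le j\le s.$$

Lemma 3, with $Y=\{y_0,\dots,y_{s-1}\}$, supplies a map $F$ with exactly the reported values and derivatives. The method is deterministic, so on this $F$ it produces $y_0,\dots,y_s$. □

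**Corollary 1.** *Let $0<k<1$. Inequality (5) holds in every real Hilbert space of dimension at least $2(s+1)^2$. In an infinite-dimensional real Hilbert space,*

$$\lim_{s\to\infty}\mathcal E_s^{1/s}=\rho.$$

*In that case, the least number $S(k,\delta)$ of points that guarantees reduction of the error by a factor $\delta\in(0,1)$ satisfies*

$$\frac{\log(1/\delta)}{\log(1/\rho)}\le S(k,\delta)\le\left\lceil\frac{\log(C/\delta)}{\log(1/\rho)}\right\rceil.\tag{19}$$

*In particular, as $k\to1$,*

$$\log S(k,\tfrac12)=\frac{\pi^2}{2\sqrt{1-k^2}}+O\left(\log\frac1{1-k}\right).\tag{20}$$

**Proof.** Use Theorem 1 with $A=F'(x_0)$, and let $k_1\to k$ in Theorem 2. This gives (5), the limit and (19). By (7), we have $\log(2C)=O((1-k)^{-1/2})$. Now (20) follows from (7) and (19). □

**Remark 2.** *The map in Theorem 2 depends on the method and on $s$, and the class $\mathcal F_k(X)$ places no uniform bound on $F''$. For methods (2), imposing such a bound would not help. With $x_0=0$, replace $F$ by $\lambda F(\cdot/\lambda)$. All errors are multiplied by $\lambda$, so their ratios are unchanged, while the Lipschitz constant of $M^{-1}F'$ is divided by $\lambda$. For these methods, the lower bound therefore persists under any prescribed positive Lipschitz constant, provided distant starting points are allowed.*

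## 5. Convergence Analysis in Banach Spaces

Plancherel's theorem is not available in a general Banach space, so we use different coefficients. Inequality (21) below is a nonlinear form of Hilding's perturbation condition [20,21]. We follow his continuation argument and replace each inversion by finitely many contraction steps. Nested iterations of this kind are known for monotone equations [22].

**Theorem 3.** *Let $0<k<1$ and $0<\delta<1$. Put*

$$L=\frac{2k}{1-k},\qquad m=\lceil4L\rceil,$$

*and let $b\ge0$ be the least integer with $2^{-b}L(1+L)\le\delta$. There is a method (2) with $s\le1+(2m+b)^m$, whose coefficients depend only on $k$ and $\delta$, such that*

$$\|y_s-x_*\|\le\delta\|x_0-x_*\|$$

*for every real Banach space $X$, every $F\in\mathcal F_k(X)$ and every $x_0\in X$.*

**Proof.** Let $A=F'(x_0)$ and $D=M^{-1}A-I$. Put

$$G(x)=A^{-1}F(x_0+x),\qquad R(x)=G(x)-G(0)-x.$$

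*Step 1: exact continuation.* For two points $x,x'$, write $\xi=x-x'$ and $\zeta=R(x)-R(x')$. By (C2), we have $\|(I+D)(\xi+\zeta)-\xi\|\le k\|\xi\|$. Hence

$$\|\zeta\|\le k\big(\|\xi\|+\|\xi+\zeta\|\big).\tag{21}$$

For $0\le t\le1$, the bracket is at most $2\|\xi+t\zeta\|+\|\zeta\|$. Therefore,

$$\|\zeta\|\le L\|\xi+t\zeta\|.$$

It follows that $I+tR$ is injective. Whenever it is onto, the map $Q_t=R\circ(I+tR)^{-1}$ is $L$-Lipschitz and vanishes at zero.

Let $h=1/m$, so that $hL\le1/4$. Suppose that $I+tR$ is onto and $t+h\le1$. For each $y$, the contraction $w\mapsto Q_t(y-hw)$ has a fixed point $w$. The point $x=(I+tR)^{-1}(y-hw)$ satisfies $R(x)=w$ and $x+(t+h)R(x)=y$. By induction, all the maps $Q_{jh}$, $0\le j\le m$, exist, and $Q_{(j+1)h}(y)$ is the fixed point of $w\mapsto Q_{jh}(y-hw)$.

*Step 2: finite continuation.* Put $n=2m+b$ and $P_0=R$. Define $P_{j+1}(y)=w_n$, where

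$$w_0=0,\qquad w_{l+1}=P_j(y-hw_l).$$

We claim that, for $0\le j\le m$,

$$\|P_j(y)-Q_{jh}(y)\|\le\eta_j\|y\|,\qquad\eta_j:=4^j2^{-n}L\le L.\tag{22}$$

This is clear for $j=0$. Assume it for some $j<m$, and put $w=Q_{(j+1)h}(y)$. Since $\|w\|\le L\|y\|$,

$$\|w_{l+1}-w\|\le\eta_j\|y-hw_l\|+hL\|w_l-w\|\le\tfrac54\eta_j\|y\|+\tfrac12\|w_l-w\|.$$

Thus $\|w_n-w\|\le(2^{-n}L+\frac52\eta_j)\|y\|\le\eta_{j+1}\|y\|$, which proves (22).

*Step 3: the method.* Take $y=-G(0)$. Then

$$x_*=x_0+y-Q_1(y),\qquad\|y\|\le\frac{1+k}{1-k}\|x_0-x_*\|=(1+L)\|x_0-x_*\|.$$

By (22), the point $x_0+y-P_m(y)$ has error at most $2^{-b}L(1+L)\|x_0-x_*\|$.

Its computation uses $G(0)$ and $n^m$ evaluations of $R$. By the definitions of $R$ and $P_j$, each argument of $G$ is a fixed real linear combination of earlier values of $G$. The same is true of $y-P_m(y)$. The computation therefore has the form (2). □

Global convergence is compatible with any prescribed local order.

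**Corollary 2.** *Let $0<k<1$, and let $p\ge2$ be an integer. There is a method (2), repeated with $A=F'(x_n)$ in iteration $n$, with the following property. If $X$ is a real Banach space and $F\in\mathcal F_k(X)$ satisfies (3) with a nondecreasing $w_0\le k$, then, from every starting point,*

$$\|x_{n+1}-x_*\|\le\frac12\left(\frac{2w_0(\|x_n-x_*\|)}{1+k}\right)^{p-1}\|x_n-x_*\|.$$

*The method thus converges globally. Its order is at least $p$ if $w_0(t)=O(t)$ as $t\to0$.*

**Proof.** Use Theorem 3 with $\delta=\frac12(1+L)^{1-p}$, and append $p-1$ substeps $y\mapsto y-A^{-1}F(y)$. In the notation of (12), each of them replaces the error $e$ by $(I+D)^{-1}(De+v)$.

Put $r=\|x_n-x_*\|$. While $\|e\|\le r$, such a substep multiplies the norm of the error by at most $2w_0(r)/(1-k)\le L$. The choice of $\delta$ keeps all these errors below $r$. Multiplying the factors and using $(1+L)(1-k)=1+k$ gives the estimate. □

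## 6. Special Cases

The next result shows that step lengths cannot replace the old residuals. Consider the $s$-point methods

$$y_{j+1}=y_j-\tau_jA_j^{-1}F(y_j),\qquad A_j\in\{F'(y_0),\dots,F'(y_j)\},\quad\tau_j\in\mathbb R.\tag{23}$$

Part (i) is the standard angle argument, included for comparison.

**Proposition 1.**

*(i) Let $X$ be a real Hilbert space and $k<1/\sqrt2$. With a sufficiently small constant $\tau_j=\tau>0$, each step of (23) reduces the error by a factor less than one, uniformly on $\mathcal F_k(X)$.*

*(ii) Let $1/\sqrt2<k<1$. For every $s$, every $x_0$ and every deterministic rule for $\tau_j$ and $A_j$, some $F\in\mathcal F_k(\mathbb R^2)$ has $\|y_s-x_*\|\ge\|x_0-x_*\|>0$.*

**Proof.** (i) Use (12) with $A=A_j$. Each of $u_j$ and $e_j$ makes an angle of at most $\arcsin k$ with $M^{-1}F(y_j)$. Hence $\langle u_j,e_j\rangle\ge(1-2k^2)\|u_j\|\|e_j\|$. Also, $\|u_j\|/\|e_j\|$ lies between $(1+L)^{-1}$ and $1+L$. Expanding $\|e_j-\tau u_j\|^2$ gives the assertion.

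(ii) Identify $\mathbb R^2$ with $\mathbb C$. The operators $B=\mathrm i$, $D=-(1+\mathrm i)/2$ and $N=(\mathrm i-1)/2$ satisfy (16) with $k_1=1/\sqrt2$. Fix $x_*\ne x_0$. At $y_j$, report the value $\mathrm i(y_j-x_*)$, the derivative $I$ and zero higher derivatives. Then $e_{j+1}=(1-\mathrm i\tau_j)e_j$, so the errors never decrease. Lemma 3 realizes these data. □

**Example 2.** *Expanding (6) and (9) gives*

$$c_0=\left(\frac{\pi}{2K}\right)^2,\qquad c_1=\frac{c_0(\rho^2+2c_0-2)}3.$$

*For $k=1/2$, these are approximately $0.585$ and $-0.028$. The table compares the usual bound for a Newton step with the optimal factor. The entries are rounded.*

| $k$ | $2k/(1-k)$ | $\rho(k)$ |
|---|---|---|
| $0.1$ | $0.222$ | $0.1985$ |
| $1/3$ | $1$ | $0.6132$ |
| $1/2$ | $2$ | $0.8279$ |
| $1/\sqrt2$ | $4.83$ | $0.9708$ |
| $0.9$ | $18$ | $1-2.1\times10^{-4}$ |
| $0.99$ | $198$ | $1-6.5\times10^{-15}$ |

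*Let $k=0.99$ and $X=\ell^2$. If $F'(x_*)$ were known, $69$ evaluations would halve the error. Without it, (19) shows that every deterministic method needs more than $10^{14}$ evaluation points in the worst case.*

## 7. Conclusions

The old residuals admitted by the methods of [1] allow a single frozen derivative to give global convergence under any global center bound $k<1$. In infinite-dimensional Hilbert space, method (10) has the best worst-case factor among all deterministic methods that evaluate $F$ and its derivatives at points.

The coefficients require a known bound $k$, and method (10) stores all its residuals. The lower bound does not cover randomized methods or dimensions below $2(s+1)^2$. For halving the error in all Banach spaces, Theorem 3 uses $\exp\big(O\big(\frac1{1-k}\log\frac1{1-k}\big)\big)$ substeps as $k\to1$, while our only lower bound is the Hilbert space value (20). The true growth in that setting remains open.
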